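# Executing a Multi-Exchange One Facility at a Time in Metric Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how one feasible solution of the metric capacitated facility location problem can be turned into another by opening and closing facilities one at a time. Demands are splittable and may be reassigned freely between steps. Let $f_{\max}$ be the largest opening cost. We give a polynomial time algorithm whose intermediate solutions are all feasible, have facility cost at most $2f_{\max}$ above the larger of the two end values, and have service cost at most $5$ times the sum of the two end values. Capacities and opening costs are arbitrary. The coefficient $2$ cannot be lowered, even if service cost is ignored. Allowing $(k+2)f_{\max}$ reduces the factor $5$ to $1+2^{2-k}$.

The main tool is a rearrangement theorem: the sources and the sinks of any balanced metric transportation problem can be ordered so that initial segments of equal mass can always be matched at no more than twice the optimal cost of the whole problem.

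We also show that any solution costing more than $3+\epsilon$ times the optimum, $0<\epsilon\le1$, has a path to a cheaper solution on which the total cost rises by at most $(\log_2(1/\epsilon)+6)f_{\max}$. At any fixed ratio below $3$, a rise of $\Omega(n)f_{\max}$ can be necessary, where $n$ is the number of facilities.

**Key words:** capacitated facility location, reconfiguration, transportation problem, local search.

## 1 Introduction

An instance of the capacitated facility location problem (CFLP) consists of a set $\mathcal F$ of $n$ facilities and a set $\mathcal D$ of clients. Facility $i$ has opening cost $f_i\ge0$ and capacity $u_i$. Client $j$ has demand $d_j$, which may be split. The unit service costs $c_{ij}$ form a metric on $\mathcal F\cup\mathcal D$, with zero distances allowed. A set $S\subseteq\mathcal F$ is a *feasible solution* if its capacity covers the total demand. Its cost $C(S)$ is the sum of the facility cost $C_f(S)=\sum_{i\in S}f_i$ and the least service cost $C_s(S)$ attainable within the capacities. We write $f_{\max}=\max_i f_i$.

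Constant approximation ratios for uniform capacities were obtained through local search by Korupolu, Plaxton and Rajaraman (1998) and by Chudak and Williamson (1999). Pál, Tardos and Wexler (2001) treated general capacities by comparing the current solution $S$ with an optimum $S^*$ through a forest called the exchange graph. Zhang, Chen and Ye (2005) covered this forest by multi-exchange operations and obtained the ratio $3+2\sqrt2+\epsilon$. Bansal, Garg and Gupta (2012) lowered it to $5+\epsilon$.

In these analyses the exchange of $S$ for $S^*$ is never carried out. Each operation of Zhang et al. is tested against $S$ alone, and up to three of them rely on the same facility, so in general they cannot be run in succession. We ask whether the exchange can be executed while the system stays in service and close to its budget.

Let $S$ and $S^*$ be any two feasible solutions. A *migration* is a sequence of feasible solutions from $S$ to $S^*$ in which each step opens one facility of $S^*\setminus S$ or closes one of $S\setminus S^*$. Reassigning demand between steps is not charged. The *overhead* is the amount by which the largest facility cost in the sequence exceeds $\max\{C_f(S),C_f(S^*)\}$. We measure service cost against
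$$Z=C_s(S)+C_s(S^*).$$
Opening all of $S^*$ first keeps the service cost low, but it can double the facility cost.

Two earlier results are closest to this question. For uncapacitated $k$-median, Fan (2026) uses a budget-preserving migration inside a dynamic algorithm, choosing a nearby target for each departing facility. With hard capacities, a nearby facility need not be able to take the load. Rafiey, Kinne, Maňuch and Rafiey (2015) study the budget needed to order purchases and sales under fixed precedence constraints, and they solve the case of forests with unit prices. Applied to the exchange graph, their result handles equal opening costs (Corollary 1). For general opening costs, we show that treating the exchange graph as a set of precedence constraints can force overhead $\Omega(\log n)f_{\max}$. We know of no earlier bound on migration with hard capacities.

Our main result removes the dependence on $n$. Overhead $2f_{\max}$ always suffices to keep the service cost at most $5Z$. Feasibility alone can force an overhead arbitrarily close to $2f_{\max}$, so in the worst case the service guarantee needs no extra budget. More generally, overhead $(k+2)f_{\max}$ gives service cost at most $(1+2^{2-k})Z$. No coefficient of $Z$ below $1$ is possible, since $C_s(S^*)$ may be zero.

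The proof schedules the facilities that lose load on one machine and those that gain load on another, without preemption. We construct orders in which the work done on the two machines can always be matched cheaply. This is a rearrangement theorem in the spirit of the Steinitz lemma (see Grinberg and Sevastyanov 1980), with a constant independent of the metric. The orders ignore opening costs. We control those afterwards by choosing where to start, as in the cycle lemma of Dvoretzky and Motzkin (1947).

Step-by-step execution also tells us something about bad local optima. In the tight example of Zhang et al., the current solution is easy to leave: after the free facilities and one costly facility are opened, every closing pays. We prove that all solutions with ratio above $3+\epsilon$ are shallow in a similar sense, and that the threshold $3$ is exact.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats the depth of local optima. Section 5 gives the lower bounds, and Section 6 lists open questions.

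## 2 Migration algorithm

For a vector $b$ on $\mathcal F\cup\mathcal D$ with zero sum, let $\|b\|$ be the minimum cost of a flow with net outflow $b_v$ at every point $v$. This is a seminorm. If $d$ is the demand vector, the cheapest allocation with facility loads $\ell$ costs $\|\ell-d\|$.

Let $\ell$ and $\ell^*$ be the loads in optimal allocations for $S$ and $S^*$, and put $b=\ell-\ell^*$. Then
$$Y:=\|b\|\le\|\ell-d\|+\|\ell^*-d\|=Z.\tag{1}$$
Call $i\in S\cup S^*$ a *source* if $b_i>0$ or $i\in S\setminus S^*$, and a *sink* otherwise. Every facility of $S^*\setminus S$ is a sink.

Take a basic optimal solution $y$ of the transportation problem that defines $\|b\|$. Its support is a forest $G$ on $S\cup S^*$, in which each edge $e$ joins a source $p(e)$ to a sink $q(e)$. This is a symmetric form of the exchange graph of Pál et al. (2001). Let $c_e$ be the length of $e$, and let $b^e=y_e(\mathbf 1_{p(e)}-\mathbf 1_{q(e)})$. For a subtree $Q$, put
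$$b^Q=\sum_{e\in Q}b^e,\qquad Y(Q)=\sum_{e\in Q}y_ec_e .$$

The algorithm outputs a list of the nodes of $G$. Listing a node of $S^*\setminus S$ opens it, listing a node of $S\setminus S^*$ closes it, and listing a node of $S\cap S^*$ does nothing. Give these three kinds of nodes the weights $g_i=f_i$, $-f_i$ and $0$, respectively. The partial sums of $g$ along the list are then the changes in facility cost, and
$$0\le g_i\le f_{\max}\ \text{ for sinks},\qquad -f_{\max}\le g_i\le0\ \text{ for sources}.\tag{2}$$
For a set $X$, we write $g(X)$ for the sum over $X$, and similarly for other weights.

The basic procedure, $\mathbf{order}(Q)$, lists a subtree $Q$ with at least one edge. It has four steps.

**Step 1 (reach).** Root $Q$ anywhere, and let $h(v)$ be the length of the path from the root to $v$. Name the nodes $1,2,\dots,|Q|$ in nondecreasing order of $h$, with parents before children. For an edge $e$, let $e^\uparrow$ and $e^\downarrow$ be its upper and lower ends. Let $K(e)$ be the set of edges from $e^\downarrow$ to its children, and let $Q_e$ consist of $e$ and all edges below it. For positive integers $r$, define
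$$\phi_e(r)=\begin{cases}y_e&\text{if } r\le e^\downarrow,\\ \min\Big\{y_e,\ \sum_{e'\in K(e)}\phi_{e'}(r)\Big\}&\text{otherwise.}\end{cases}\tag{3}$$
The *reach* of $e$ is $\rho(e)=\max\{r:\phi_e(r)=y_e\}$. It exists because $\phi_e(r)=0$ for $r>|Q|$. If the values $y$ are read as capacities, the reach tells how deep all $y_e$ units can be pushed below $e$.

**Step 2 (search).** Visit the root. An edge is on the *frontier* if its upper end has been visited and its lower end has not. As in the algorithm of Prim (1957), repeatedly traverse a frontier edge of smallest reach and visit its lower end. Write $v\prec w$ if $v$ is visited before $w$. This order generally differs from the numbering in Step 1.

**Step 3 (two machines).** Give node $v$ the processing time $|b^Q_v|$. Run the sources on one machine and the sinks on another, both in the *reverse* of $\prec$ and without idle time. Both machines finish at time $M=\sum_{e\in Q}y_e$. The completion times divide $[0,M]$ into *phases* $1,\dots,N$. In phase $j$, one source $s_j$ and one sink $t_j$ are running.

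**Step 4 (rotation).** Put
$$P_j=g(\text{sinks with last phase}<j)+g(\text{sources with first phase}<j),$$
and let $j_0\in\{1,\dots,N\}$ maximize $P_j$. Run the phases in the order $j_0,\dots,N,1,\dots,j_0-1$. In this run, list each sink just before it first appears and each source just after it last appears. If a source and a sink are listed between the same two phases, the source comes first.

The procedure $\mathbf{migrate}(Q,k)$ takes a subtree $Q$ and an integer $k\ge0$.

- If $Q$ is a single node, list it.
- Otherwise, if $k=0$, apply $\mathbf{order}(Q)$. We then call $Q$ a *bottom tree*.
- Otherwise, choose a centroid $v$, that is, a node such that every component $Q'$ of $Q-v$ has $Y(Q')\le Y(Q)/2$. Concatenate the lists $\mathbf{migrate}(Q',k-1)$ in nondecreasing order of $g(Q')$. Put $v$ at the front if it is a sink and at the end if it is a source.

The algorithm applies $\mathbf{migrate}(\cdot,k)$ to each tree of $G$ and concatenates the results in nondecreasing order of total weight. There are at most $n$ calls, so the running time is polynomial for every $k$.

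## 3 Analysis of the algorithm

We first study Steps 1–3 on a fixed tree $Q$. We then bound the facility cost and the service cost separately.

**Lemma 1.** *For every edge $e$ of $Q$:*

(i) *$\phi_e(r)=y_e$ if and only if $r\le\rho(e)$;*

(ii) *the node $\rho(e)$ is $e^\downarrow$ or a descendant of $e^\downarrow$;*

(iii) *$\phi_e(r)\,\big(h(r)-h(e^\uparrow)\big)\le Y(Q_e)$ for every node $r$.*

*Proof.* By induction from the leaves, $\phi_e$ is nonincreasing, which gives (i).

Suppose $r$ is neither $e^\downarrow$ nor a descendant of it. Then every comparison made in evaluating (3) recursively has the same outcome for $r$ and $r+1$. Hence $\phi_e(r+1)=\phi_e(r)$, so $r\ne\rho(e)$. This gives (ii).

For (iii), if $r\le e^\downarrow$, then $h(r)\le h(e^\downarrow)$ and the left side is at most $y_ec_e$. Otherwise $h(r)\ge h(e^\downarrow)$, and by induction the left side is at most
$$y_ec_e+\sum_{e'\in K(e)}\phi_{e'}(r)\big(h(r)-h(e^\downarrow)\big)\le y_ec_e+\sum_{e'\in K(e)}Y(Q_{e'})=Y(Q_e).\qquad\blacksquare$$

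Let $\partial(v)=\{e:e^\uparrow\prec v\preceq e^\downarrow\}$ be the frontier just before $v$ is visited. For $e\in\partial(v)$, let $a(e)$ be the lowest common ancestor of $e^\uparrow$ and $v$. The next lemma shows that the flow on the frontier can be gathered at $v$ cheaply.

**Lemma 2.** *For every node $v$:*

(i) *if an edge $e'$ is traversed before $v$ is visited and is not on the path from the root to $v$, then $y(\partial(v)\cap Q_{e'})\le y_{e'}$;*

(ii) *$\sum_{e\in\partial(v)}y_e\big(h(v)-h(a(e))\big)\le Y(Q)$.*

*Proof.* There is nothing to prove for the root. Otherwise fix a proper ancestor $a$ of $v$. Let $R$ be the largest reach on the path from $a$ to $v$, attained at the edge $e^*$. The last edge of the path has reach at least $v$, so $h(R)\ge h(v)$.

A *side branch* at $a$ is a tree $Q_{e_0}$, where $e_0$ joins $a$ to a child off this path. By Lemma 1(ii), no edge of a side branch has reach exactly $R$.

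From the visit of $a$ until the visit of $v$, some edge of the path is always on the frontier. So no edge of reach greater than $R$ is traversed in this period. Every edge of the side branch traversed before the visit of $v$ therefore has reach less than $R$.

When $e^*$ was selected, all frontier edges in the side branch had reach greater than $R$. None of them is traversed before $v$ is visited. They are therefore exactly the edges of $\partial(v)$ in the side branch.

We claim that every traversed or frontier edge $e'$ of the side branch satisfies
$$\phi_{e'}(R)=y(\partial(v)\cap Q_{e'}).\tag{4}$$
For a frontier edge, both sides equal $y_{e'}$ by Lemma 1(i). For a traversed edge we have $\phi_{e'}(R)<y_{e'}$, so (3) gives $\phi_{e'}(R)=\sum_{e''\in K(e')}\phi_{e''}(R)$. Each such $e''$ is traversed or on the frontier, and (4) follows by induction.

Part (i) follows from (4). By (4) and Lemma 1(iii), the side branch contributes at most
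$$\phi_{e_0}(R)\big(h(R)-h(a)\big)\le Y(Q_{e_0})$$
to the sum in (ii). The only edge of $\partial(v)$ in no side branch is the edge $e$ entering $v$, which contributes $y_ec_e$. This edge and the side branches at all ancestors of $v$ are edge-disjoint, so (ii) follows. ∎

Let $x_v(\tau)\in[0,1]$ be the fraction of node $v$ processed by time $\tau$ in Step 3. Define the vector $\sigma(\tau)$ by $\sigma_v(\tau)=x_v(\tau)b^Q_v$. It has zero sum, because each machine has done $\tau$ units of work.

**Lemma 3.** *$\|\sigma(\tau)\|\le2Y(Q)$ for all $\tau\in[0,M]$.*

*Proof.* Let $s$ and $t$ be the source and sink of a phase containing $\tau$, and write $x=x(\tau)$. A source $v$ has $x_v=0$ if $v\prec s$ and $x_v=1$ if $v\succ s$. The same holds for sinks with $t$ in place of $s$. Steps 1–3 treat sources and sinks symmetrically, so we may assume $s\prec t$. Let $W=\{v:s\preceq v\preceq t\}$. We write $\operatorname{dist}$ for distance in $Q$, which is at least the distance $c$.

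An edge $e$ with source $p$ and sink $q$ contributes to $\sigma(\tau)$ a supply $y_ex_p$ at $p$ and a demand $y_ex_q$ at $q$. Its imbalance is $\mu_e=y_e|x_p-x_q|$. We divide the edges with $\mu_e>0$ into three classes.

- $A$ consists of the edges with $x_q>x_p$. They satisfy $p\preceq s$ and $q\succeq t$, so $e^\uparrow=p$.
- $B_1$ consists of the edges with $x_p>x_q$ that have an end in $W$.
- $B_0$ consists of the other edges with $x_p>x_q$. This inequality implies $p\succeq s$ and $q\preceq t$. As neither end is in $W$, we get $p\succ t$ and $e^\uparrow=q\prec s$.

Since $\sigma(\tau)$ has zero sum, $\mu(A)=\mu(B_0\cup B_1)$. We build a flow in two stages.

In the first stage, ship either $y_ex_p$ or $y_ex_q$ along each edge $e$. The first choice leaves the imbalance of $e$ at $q$, and the second leaves it at $p$. Choose so that it is left at $e^\uparrow$ for $e\in A\cup B_0$, and in $W$ for $e\in B_1$. Edge $e$ carries at most $y_e\max\{x_p,x_q\}$. If $\mu(A)=0$, we are done.

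For the second stage, let
$$\psi(w)=\sum_{e\in A}\mu_e\operatorname{dist}(e^\uparrow,w),$$
and let $v$ maximize $\psi$ over $W$. Move the supplies left by $B_0$ to $v$. All remaining supply now lies in $W$. Split each unit of it among the demands left by $A$, in proportion to their sizes. A unit at $w$ costs at most $\psi(w)/\mu(A)\le\psi(v)/\mu(A)$. The second stage therefore costs at most
$$\sum_{e\in A\cup B_0}\mu_e\operatorname{dist}(e^\uparrow,v).$$

Every $e\in A\cup B_0$ satisfies $e^\uparrow\preceq s\preceq v\preceq t\preceq e^\downarrow$. The terms with $e^\uparrow=v$ vanish, and the other edges form a set $E'\subseteq\partial(v)$. The last sum equals
$$\sum_{e\in E'}\mu_e\big(h(v)-h(a(e))\big)+\sum_{e\in E'}\mu_e\operatorname{dist}(e^\uparrow,a(e)).\tag{5}$$
The first sum in (5) is at most $Y(Q)$ by Lemma 2(ii).

To bound the second sum, charge $\mu_e$ to every edge on the path from $a(e)$ to $e^\uparrow$. A charged edge $e'$ meets the hypotheses of Lemma 2(i), and its lower end is $s$ or precedes $s$. Note that $x$ vanishes at every node preceding $s$.

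*Case 1: the lower end of $e'$ precedes $s$.* Then $e'$ carried nothing in the first stage. Its charge is at most $y_{e'}$ by Lemma 2(i).

*Case 2: the lower end of $e'$ is $s$.* Then $e'$ carried at most $x_sy_{e'}$ in the first stage. An edge $e$ that charges $e'$ lies below $s$ and has $e^\uparrow\preceq s$, so $e^\uparrow=s$. Hence $e\in A$ and $\mu_e\le(1-x_s)y_e$. By Lemma 2(i), the charge is at most $(1-x_s)y_{e'}$.

On every edge $e'$, the first-stage flow and the charge thus add up to at most $y_{e'}$. So the first stage and the second sum in (5) together cost at most $Y(Q)$. ∎

Only the transportation problem has been used so far. Scheduling the trees of a basic optimal solution one after another, and applying Lemma 3 to each, gives the rearrangement theorem.

**Theorem 1.** *Consider a finite balanced transportation problem with metric costs and optimal value $Y$. One can order its sources, and order its sinks, in polynomial time so that for every $\tau$ up to the total supply, the first $\tau$ units of supply can be shipped to the first $\tau$ units of demand at cost at most $2Y$.*

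We turn to the facility cost. The *overhead* of a list of a node set $X$ is its largest partial sum of $g$, the empty sum included, minus $\max\{0,g(X)\}$. For a list of all of $G$, this is the overhead defined in Section 1.

**Lemma 4.** *The list $\mathbf{order}(Q)$ has overhead at most $2f_{\max}$.*

*Proof.* By (2), and because a source is listed before a sink between two phases, it suffices to bound the partial sum during each phase. We use the phase numbers of Step 3. Let
$$U_j=g(\text{sinks with first phase}\le j)+g(\text{sources with last phase}<j).$$
The sets defining $U_j$ and $P_j$ differ only in $t_j$ and possibly $s_j$. Hence
$$U_j\le P_j+2f_{\max}\le P_{j_0}+2f_{\max}.$$

Consider a phase $j\ge j_0$. The listed sinks are those with first phase $\le j$, except those with last phase $<j_0$. The listed sources are those with last phase $<j$, except those with first phase $<j_0$. By (2), the partial sum is at most $U_j-P_{j_0}\le2f_{\max}$.

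Now consider a phase $j<j_0$. Every listed sink has last phase $\ge j_0$ or first phase $\le j$. The listed sources include two disjoint sets: those with first phase $\ge j_0$, and those with last phase $<j$. By (2), the partial sum is at most $(g(Q)-P_{j_0})+U_j\le g(Q)+2f_{\max}$. ∎

**Lemma 5.** *Let $g$ be any weights satisfying (2).*

(i) *If lists of disjoint sets each have overhead at most $\Delta$, so does their concatenation in nondecreasing order of total weight.*

(ii) *Adding a sink at the front of a list, or a source at its end, raises the overhead by at most $f_{\max}$.*

*Proof.* (i) The partial sums at the ends of the blocks form a convex sequence. None of them exceeds the larger of $0$ and the total weight. Inside a block, a partial sum exceeds the larger of the values at the two ends of the block by at most $\Delta$.

(ii) A new first sink raises the largest partial sum by at most $f_{\max}$ and does not lower the total. A new last source does not raise the largest partial sum, and it lowers the total by at most $f_{\max}$. ∎

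It remains to check feasibility and service cost. Call a list *direct* if the sink end of every edge comes before its source end.

**Lemma 6.** *Every prefix of the algorithm's list defines a feasible solution of service cost at most $(1+2^{2-k})Z$. Every prefix of a direct list of $G$ defines a feasible solution of service cost at most $Z$.*

*Proof.* Fix a prefix of the algorithm's list, and let $S'$ be the set of open facilities. Each bottom tree occupies a contiguous block, so at most one bottom tree $Q$ is partly listed. The prefix then ends at a phase boundary of the rotated run of $Q$.

Let $\sigma'$ be obtained from $b^Q$ by multiplying each entry by the fraction of that node processed so far in the rotated run. The processed time or its complement is a subinterval of $[0,M]$. So one of $\sigma'$ and $b^Q-\sigma'$ has the form $\sigma(\tau')-\sigma(\tau)$, and has norm at most $4Y(Q)$ by Lemma 3. Since $\|b^Q\|\le Y(Q)$,
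$$\|\sigma'\|+\|b^Q-\sigma'\|\le9Y(Q).\tag{6}$$
If no bottom tree is partly listed, take $Q$ empty and $\sigma'=0$.

Let $E_0$ be the set of edges outside $Q$ whose source end is listed. Their sink ends are listed too. This is clear for an edge of another bottom tree. Any other edge was removed together with a centroid, and the placement of that centroid put the sink end first. Define
$$\ell'=\ell-\sum_{e\in E_0}b^e-\sigma'.$$

All terms subtracted at a node $i$ have the sign of $b_i$, and their total is at most $|b_i|$ in absolute value. Hence $\ell'_i$ lies between $\ell_i$ and $\ell^*_i$, and so in $[0,u_i]$. A listed source has $\ell'_i=\ell^*_i$, and an unlisted sink has $\ell'_i=\ell_i$. Thus $\ell'$ vanishes outside $S'$. Its total is the total demand, so $S'$ is feasible.

The service cost $C_s(S')$ is at most $C_s(S)+\|\ell-\ell'\|$, and also at most $C_s(S^*)+\|\ell'-\ell^*\|$. Adding these bounds and using (1) and (6) gives
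$$2C_s(S')\le Z+\big(Y-Y(Q)\big)+9Y(Q)\le2Z+8Y(Q).$$
A bottom tree has $Y(Q)\le2^{-k}Y\le 2^{-k}Z$, which proves the first claim. For a direct list, the same argument applies with $Q$ empty. ∎

By Lemmas 4 and 5 and induction on $k$, the algorithm's list has overhead at most $(k+2)f_{\max}$. Together with Lemma 6, this proves our main result.

**Theorem 2.** *Let $S$ and $S^*$ be feasible solutions of a metric CFLP instance with splittable demands, and let $k\ge0$ be an integer. The algorithm finds in polynomial time a migration from $S$ to $S^*$ in which every solution $S'$ satisfies*
$$C_f(S')\le\max\{C_f(S),C_f(S^*)\}+(k+2)f_{\max},$$
$$C_s(S')\le(1+2^{2-k})\big(C_s(S)+C_s(S^*)\big).$$

For equal opening costs a direct list is enough. The ordering fact used below is due to Rafiey et al. (2015), and we include a short proof.

**Corollary 1.** *If all opening costs are equal, one can find in polynomial time a migration with at most $\max\{|S|,|S^*|\}+1$ open facilities and service cost at most $Z$ throughout.*

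*Proof.* List the sinks of $S\cap S^*$ first and its sources last, and delete these nodes from $G$. Process the rest in rounds. If some unlisted source has at most one unlisted neighbor, list that neighbor, if any, and then the source. Such a round raises the number of open facilities by at most one, and it ends with no net increase.

Otherwise, every unlisted source has degree at least two in the forest of unlisted nodes. Counting edges shows that the unlisted sinks outnumber the unlisted sources. List any sink. Afterwards at most $|S^*|$ facilities are open.

The resulting list is direct, so Lemma 6 applies. ∎

## 4 The depth of a local optimum

We now consider total cost. Following Hajek (1988), define the *depth* of a feasible, non-optimal solution $S$ as the least $\Delta$ such that a cheaper solution can be reached from $S$ by single openings and closings, through feasible solutions of cost at most $C(S)+\Delta$. In this section $S^*$ is optimal.

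We use one known fact (Korupolu et al. 1998, Pál et al. 2001; it is Lemma 2 of Zhang et al. 2005).

**Lemma 7.** *If no single opening lowers $C(S)$, then $C_s(S)\le C(S^*)$.*

**Theorem 3.** *Let $0<\epsilon\le1$. In a metric CFLP instance with splittable demands, every feasible $S$ with $C(S)>(3+\epsilon)C(S^*)$ has depth at most $(\log_2(1/\epsilon)+6)f_{\max}$.*

*Proof.* If some opening lowers the cost, the depth is zero. Otherwise Lemma 7 and (1) give $Y\le C_f(S^*)+2C_s(S^*)$ and
$$C_f(S)>(2+\epsilon)C(S^*)\ge(1+\epsilon)C_f(S^*)+Y.\tag{7}$$
In particular $f_{\max}>0$. Scale all costs so that $f_{\max}=1$.

For $s\in S\setminus S^*$, let $\pi_s=f_s-\sum_{e\ni s}y_ec_e$. Let $G'$ be the subforest of $G$ induced by $S^*\setminus S$ and the nodes $s$ with $\pi_s>0$. Call a node set $X$ of $G'$ *closed* if it contains all $G'$-neighbors of its sources. Let $f(X)$ be the opening cost of its sinks and $\pi(X)$ the sum of $\pi$ over its sources. By (7),
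$$\pi(G')>(1+\epsilon)f(G').\tag{8}$$

We first show that some closed $X$ has $\pi(X)>f(X)$ and $f(X)\le9/\epsilon$. This is a separator argument of the kind used by Mustafa and Ray (2010). Suppose there is no such set. We prove by induction on $|X|$ that every closed $X$ satisfies
$$\pi(X)\le\max\{f(X),\ (1+\epsilon)f(X)-2\},$$
which contradicts (8).

The inequality holds by assumption when $f(X)\le9/\epsilon$. Otherwise, since $X$ induces a forest, there are a node $v$ and a partition of $X\setminus\{v\}$ into $X_1$ and $X_2$, with no edge between them and with $f(X_i)\le\frac23f(X)$. Then $f(X_i)\ge f(X)/3-1\ge2/\epsilon$. So the second term attains the maximum for $X_i$ and for $X_i\cup\{v\}$.

If $v$ is a source, both $X_i$ are closed, and $\pi(X)\le1+(1+\epsilon)f(X)-4$. If $v$ is a sink, both $X_i\cup\{v\}$ are closed proper subsets of $X$, and $\pi(X)\le(1+\epsilon)(f(X)+1)-4$. Either bound completes the induction.

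Fix a closed set $X$ with $\pi(X)>f(X)$ and $f(X)\le9/\epsilon$. Give its sinks the weights $f_t$ and its sources the weights $-\pi_s$. These satisfy (2).

A subtree whose sinks cost at most $2^j$ has a direct list of overhead at most $j+1$. For $j=0$, list the sinks first. For $j>0$, remove a centroid with respect to sink cost and apply Lemma 5 and induction. The total weight of $X$ is negative, so by Lemma 5(i) it has a direct list with all partial sums at most
$$\lceil\log_2(9/\epsilon)\rceil+1\le\log_2(1/\epsilon)+6.$$

Execute this list starting from $S$. When a source closes, ship its load along its edges in $G$. Each neighbor lies in $S\cap S^*$ or is already open, and its load never exceeds its load in $\ell^*$. Every solution reached is therefore feasible. Its cost exceeds $C(S)$ by at most the corresponding partial sum. The final partial sum is $f(X)-\pi(X)<0$. ∎

The path in this proof is built from $S^*$. Theorem 3 is thus a statement about the cost function, and it does not give a polynomial time $(3+\epsilon)$-approximation.

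## 5 Tight examples

**The coefficient 2 in the overhead.** Place all points at one location, with total demand $m(m+1)$. Let $S$ have $m$ facilities, each with capacity and cost $m+1$. Let $S^*$ have $m+1$ other facilities, each with capacity and cost $m$. The two solutions have equal facility cost and no spare capacity.

Two new facilities must be open before any old one can close. Every migration therefore has overhead at least
$$2m=\frac{2m}{m+1}f_{\max}.$$
So the coefficient $2$ in Theorem 2 with $k=0$ is best possible.

**Direct lists need logarithmic overhead.** Take a complete ternary tree of height $H\ge2$ with edges of length one. Put a client of unit demand at the midpoint of each edge. Put a facility at each node, with capacity and cost equal to its degree. Let $S$ and $S^*$ be the even and the odd levels. Then $C_f(S)=C_f(S^*)$ and $f_{\max}=4$.

In both solutions every load equals the degree. The unique optimal transportation plan ships one unit along each tree edge, so $G$ is the tree itself. For a prefix of a direct list, the rise in facility cost is the number of edges with exactly one listed end.

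In every list, some prefix cuts at least $H$ edges. This is the three-branch argument of Parsons (1978), by induction on the height. It is clear for height $1$. For greater height, choose for each of the three subtrees of the root a prefix that cuts at least $H-1$ of its edges. Consider the prefix of middle length. One of the other two subtrees contains a listed node, and the remaining one contains an unlisted node. The path between these nodes supplies one more cut edge.

Direct lists thus need overhead $\Omega(\log n)f_{\max}$ on this instance, while Theorem 2 achieves $2f_{\max}$.

**The service cost must rise.** This example resembles the locality gap instances of Arya et al. (2004) and Cohen-Addad et al. (2021). Let $S$ and $S^*$ be disjoint sets of $m$ facilities, each of capacity $m^2$. For every pair $(s,t)\in S\times S^*$, create a client of unit demand at distance $1$ from $s$ and from $t$. Use shortest path distances, so that each client is at distance $3$ from all other facilities.

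Consider a nonempty solution in which a fraction $\alpha$ of $S$ is closed and a fraction $\beta$ of $S^*$ is open. Its service cost is
$$m^2\big(1+2\alpha(1-\beta)\big).\tag{9}$$
Let $m$ be even and all opening costs equal to $1$. A migration with overhead $\Delta$ passes through $\alpha=\frac12$ with $\beta\le\frac12+\Delta/m$. There its service cost is at least $(\frac32-\Delta/m)m^2$, although $C_s(S)=C_s(S^*)=m^2$. Hence overhead $o(n)f_{\max}$ cannot keep the service cost at the larger of its two end values.

**The threshold 3.** In the same instance, choose $0<\eta\le\frac12$ with $\eta m$ an integer. Give each facility of $S$ the cost $(2-\eta)m$ and each facility of $S^*$ the cost $\eta m$. Then
$$\frac{C(S)}{C(S^*)}=\frac{3-\eta}{1+\eta}\ge3-4\eta .$$
Put $\lambda=\alpha+\beta$. By (9), a solution with parameters $\alpha,\beta$ has cost
$$C(S)+m^2(\eta\lambda-2\alpha\beta)\ \ge\ C(S)+m^2\big(\eta\lambda-\lambda^2/2\big).$$
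Any solution cheaper than $S$ has $\lambda>2\eta$. Each step changes $\lambda$ by $1/m$, so a path from $S$ to such a solution passes through $\lambda=\eta$.

Since $n=2m$ and $f_{\max}\le2m$, the depth of $S$ is at least
$$\frac{\eta^2m^2}{2}\ge\frac{\eta^2}{8}\,n f_{\max}.$$
The constant $3$ in Theorem 3 therefore cannot be lowered, even when the capacities never bind.

## 6 Final remarks

We have shown that any exchange between two feasible solutions of the metric CFLP can be executed with overhead $2f_{\max}$, which is optimal in the worst case, and with service cost within a constant factor of its end values. We have also located at exactly $3$ the ratio that separates shallow local optima from possibly deep ones.

We have not determined the best constants for service cost. The best constant in Theorem 1 lies between $1$ and $2$, and we know of no instance that rules out $1$. When $C_s(S)=C_s(S^*)$ and the overhead is an arbitrarily large constant multiple of $f_{\max}$, the limiting factor by which service cost must rise lies between $3/2$ and $2$. We also do not know whether the logarithm in Theorem 3 is needed.

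Finally, our migration opens or closes each facility at most once, but it may move a client many times. It would be useful to know how much overhead is needed when the total distance moved by demand is also limited.
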